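# Binary Rank-One Factorization and Worst-Case Bounds for Lloyd's Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lloyd's algorithm is the standard heuristic for $k$-means clustering. The known instances on which it takes superpolynomial time use a growing number of clusters, which leaves open whether it runs in polynomial time for a fixed $k$. In this paper, we view two-means clustering of centrally symmetric data as rank-one matrix factorization with a binary factor, and we answer this question in the negative. With two clusters and $n$ points, the worst-case number of iterations is $2^{\Theta(n)}$. In a fixed dimension $d$ it lies between $\Omega(n^{d-1})$ and $O(n^d)$. The exponential bound persists under spectral and $k$-means++ initialization, and computing the output is PSPACE-complete. In each fixed dimension $d\ge4$, the worst case is $n^{\Theta(k)}$ for $2\le k\le n^{1-\epsilon}$. In contrast, some fixed point of the algorithm can be found in polynomial time for all $k$ and $d$.

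## I. Introduction

Many tasks in signal processing and computational biology require dividing $n$ points in $\mathbb R^d$ into $k$ groups, each represented by a center. Lloyd's algorithm [1] alternates between assigning each point to its nearest center and moving each center to the mean of its group. In applications, $k$ is often small while $d$ is large. For example, the sequencing reads of a diploid organism come from only two haplotypes.

The question of how many iterations the algorithm can take was posed by Dasgupta [2]. Counting Voronoi partitions gives the upper bound $n^{O(kd)}$ [3]. Har-Peled and Sadri [4] obtained a lower bound of $\Omega(n)$ with two clusters on a line. Arthur and Vassilvitskii [5] obtained $2^{\Omega(\sqrt n)}$ with $\Theta(\sqrt n)$ clusters, and Vattani [6] obtained $2^{\Omega(k)}$ in the plane with $n=O(k)$. Roughgarden and Wang [7] showed that computing the output is PSPACE-complete when $k$ is part of the input. The smoothed running time is polynomial [8], and local search in the Hartigan–Wong neighborhood, which has fewer local optima, is PLS-hard [9]. The constructions in [5]–[7] spend new clusters on every doubling of the running time. To the best of our knowledge, no superlinear lower bound has been established for any fixed $k$.

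Our starting point is the treatment of haplotyping by Barik and Vikalo [10]. Since the two haplotypes are complementary, they write the clustering of reads as a rank-one factorization with a binary membership vector. They then analyze alternating minimization as a perturbed power iteration, in which a contraction dominates the perturbation. We use the same representation, but choose data for which the linear part is neutral, so that the perturbation decides each step. Every coordinate of a single center can then act as a digit of a counter, and dimensions take over the role that clusters play in [5]–[7].

### A. Notation

We write $[m]=\{1,\dots,m\}$, and $e_\ell$ is a standard basis vector. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $\operatorname{sign}$ acts entrywise. All congruences are modulo 3. A data set may contain repeated points.

## II. Rank-One Formulation of Two-Means Clustering

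### A. Brief background on Lloyd's algorithm

The cost of a partition into clusters $C_1,\dots,C_k$ with means $\mu_1,\dots,\mu_k$ is
$$\Phi=\sum_{a=1}^k\sum_{p\in C_a}\|p-\mu_a\|^2 .$$
Lloyd's algorithm stops when the partition no longer changes. For definiteness, ties go to the center of lowest index, and the center of an empty cluster stays in place. Neither event occurs in our constructions. The cost decreases whenever a center moves, so a partition that has been left is never visited again.

**Definition 1.** $T(n,k,d)$ is the largest number of partitions visited in a run without ties or empty clusters, with $k$ centers and at most $n$ points in $\mathbb R^d$.

### B. System model

Let the data consist of the columns $p_i$ of a matrix $R$ together with their negatives. Suppose that the two centers are complementary, say $\pm u$, and that there are no ties. The cluster of $u$ is $\{v_ip_i\}$, where $v=\operatorname{sign}(R^Tu)$, and the other cluster is its negative. The new centers are therefore complementary too.

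The cost of such a configuration is $2\|R-uv^T\|_F^2$. Thus Lloyd's algorithm is alternating minimization of this loss over real $u$ and binary $v$. Up to a positive scalar, which does not affect the labels, it reads
$$v^{(t+1)}=\operatorname{sign}(R^Tu^{(t)}),\qquad u^{(t+1)}=Rv^{(t+1)}. \tag{1}$$
Without the sign, (1) would be the power iteration for $RR^T$. One extra coordinate lets us give each sign its own threshold.

**Definition 2.** A *threshold system* consists of vectors $x_1,\dots,x_m\in\mathbb Z^D$ and integers $\theta_1,\dots,\theta_m$. For a state $z\in\{0,1\}^m$, put $s(z)=\sum_i z_ix_i$. We require $\langle x_i,s(z)\rangle\ne\theta_i$ for all $i$ and $z$. The system starts at $z^{(0)}=0$, and
$$z_i^{(t+1)}=1\iff\langle x_i,s(z^{(t)})\rangle>\theta_i .$$

**Lemma 1.** *From a threshold system one can compute, in polynomial time, rational points $\pm p_0,\dots,\pm p_{m+1}\in\mathbb R^{D+1}$ with the following property. Lloyd's algorithm started at the centers $\pm p_0$ meets no ties, and for $t\ge1$ its labels are $v^{(t)}_0=1$, $v^{(t)}_{m+1}=-1$, and $v_i^{(t)}=2z_i^{(t)}-1$ for $i\in[m]$.*

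Proofs that are not given in the text appear in the Appendix.

## III. Slow Instances via Register Machines

### A. Register machines

When the coordinates have very different scales, each inner product becomes a lexicographic comparison. The following model records the two kinds of comparison that we need.

**Definition 3.** A *register machine* has registers $1,\dots,D$ and $m$ units, each of which is on or off. Unit $i$ has a home register $h=h(i)$, an integer threshold $\tau_i$, and a vector $g_i\in\mathbb Z^D$ with $g_{ih}=1$ and $g_{i\ell}=0$ for $\ell>h$. In state $z\in\{0,1\}^m$, the registers hold $y=\sum_i z_ig_i$. All units start off and are updated simultaneously. There are two types.

- A *plain* unit is on at the next step if and only if $y_h\ge\tau_i$.
- A *sensing* unit has $g_i=e_h+e_b$ for a source register $b<h$, and a second integer threshold $\tau_i'$. It is on at the next step if and only if $y_h>\tau_i$, or $y_h=\tau_i$ and $y_b\ge\tau_i'$.

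Thus a plain unit can add arbitrary integers to lower registers, while a sensing unit can read one lower register.

**Lemma 2.** *From a register machine with $m$ units and $D$ registers one can compute, in polynomial time, a threshold system of $m$ vectors in $\mathbb Z^D$ with the same update map.*

### B. A nested counter

Fix $q,D\ge1$, and put $L=3q$ and $M=L+1$. Define
$$\gamma_j=\begin{cases}M,&j\equiv1,\\ 1,&j\equiv2,\\ -M-1,&j\equiv0,\end{cases}\qquad G(c)=\sum_{j=1}^c\gamma_j=\begin{cases}M,&c\equiv1,\\ M+1,&c\equiv2,\\ 0,&c\equiv0.\end{cases}$$

> **Construction 1: Nested counter**
>
> For each $\ell\in[D]$ and $j\in[L]$, create a unit $(\ell,j)$ with home register $\ell$.
>
> 1. Its vector is $e_\ell+\gamma_je_{\ell-1}$ if $\ell\ge2$, and $e_1$ if $\ell=1$.
> 2. Its threshold $\tau_{\ell,j}$ is $M+j-1$ if $\ell<D$, and $j-1$ if $\ell=D$.
> 3. If $\ell\ge2$ and $j\equiv2$, it is a sensing unit with source $\ell-1$ and $\tau'=M+L$. Otherwise it is plain.

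We call the units with home $\ell$ *level $\ell$*. In each consecutive triple at a level $\ell\ge2$, the first unit starts the level below, the second waits for it to finish, and the third resets it.

**Remark 1:** The equally spaced thresholds of a level form a staircase of slope one. This staircase is the counterpart of the linearized soft update in [10]. Because its slope is exactly one, a tiny term from a lower coordinate can decide whether the level advances.

**Remark 2:** Iteration (1) is also Kwak's method for $\ell_1$ principal components [11], so the lower bounds for (1) apply to that method. Restarting a smaller gadget repeatedly is the strategy of [5], [6]. Exponential transients in symmetric threshold networks are due to Goles and Olivos [12], and Orponen [13] used such a network as a clock for space-bounded computation. We borrow both ideas. Those networks may have arbitrary symmetric weights, whereas the weights $\langle x_i,x_j\rangle$ here must form a positive semidefinite matrix of rank at most $D$.

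## IV. Analysis of Performance

The main result shows that, for two clusters, counting linearly separable partitions gives nearly the right answer.

**Theorem 1.** *For all $d\ge2$ and $n\ge6d$,*
$$\left\lfloor\frac{n-4}{6(d-1)}\right\rfloor^{d-1}\le T(n,2,d)\le 2\left(\frac{en}{d}\right)^d .$$

**Corollary 1.** *For fixed $d\ge2$, the quantity $T(n,2,d)$ is $\Omega(n^{d-1})$ and $O(n^d)$. Moreover,*
$$\log T(n,2,d)=\begin{cases}\Theta(d\log(n/d)),&2\le d\le n/18,\\ \Theta(n),&d\ge n/18.\end{cases}$$
*The lower bounds hold for every fixed $k\ge2$.*

*Proof.* For $d\le n/18$, the base of the lower bound in Theorem 1 is at least $\lfloor n/(6d)\rfloor\ge3$. For larger $d$, use dimension $\lfloor n/18\rfloor$ and the trivial upper bound $2^n$. For larger $k$, add $k-2$ distant points, each with its own center. ∎

The levels of the counter can also be distributed over different clusters.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n\ge k\ge2$,*
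$$T(n,k,4)\ge\left\lfloor\left(\frac{n}{Ck}\right)^{1/6}\right\rfloor^{k-1}.$$

Together with the bound $n^{O(kd)}$ of [3], this gives $T(n,k,d)=n^{\Theta(k)}$ for fixed $d\ge4$, fixed $\epsilon>0$, and $2\le k\le n^{1-\epsilon}$.

Finally, the counter can drive an arbitrary space-bounded computation.

**Theorem 3.** *Given rational points, two initial centers, and a designated point, it is PSPACE-complete to decide whether Lloyd's algorithm ends with that point in the first cluster.*

### A. Initialization analysis

The slow runs are also reached from the usual initializations. *Spectral initialization*, which is used in [10], splits the centered data by the sign of their projection on the top singular vector. The *$k$-means++* rule [14] picks the first center uniformly from the data. It picks the second with probability proportional to the squared distance from the first.

**Lemma 3.** *For every $\delta\in(0,1)$, there are arbitrarily large $n$-point instances on which Lloyd's algorithm with $k=2$ takes $2^{\Omega(\delta n)}$ iterations from spectral initialization. It does the same with probability at least $1-\delta$ from $k$-means++.*

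### B. Convergence analysis

Call a state of Construction 1 *regular* if it satisfies two conditions:

- At each level $\ell$, the units that are on are $(\ell,1),\dots,(\ell,c_\ell)$ for some $c_\ell\in\{0,\dots,L\}$.
- For $\ell<D$, if $c_{\ell+1}\equiv2$, then $c_\ell=L$.

In a regular state,
$$y_\ell=c_\ell+G(c_{\ell+1})\quad(\ell<D),\qquad y_D=c_D. \tag{2}$$
A *sweep* is a sequence of consecutive steps at which $c_1=1,2,\dots,L$.

**Lemma 4.** *Every state visited by Construction 1 is regular. Define $t_1=L$ and $t_\ell=q(t_{\ell-1}+3)$. Then $c_D$ first equals $L$ at time $t_D\ge3q^D$, and the state is constant from time $t_D+1$ onward. There are exactly $q^{D-1}$ sweeps, and $c_1\in\{0,L\}$ outside them.*

For example, when $q=D=2$, the pair $(c_2,c_1)$ runs through
$$(0,0),(1,0),\dots,(1,6),(2,6),(3,6),(4,0),\dots,(4,6),(5,6),(6,6),(6,0).$$

*Proof of Theorem 1.* Take $D=d-1$ and $q=\lfloor(n-4)/(6D)\rfloor\ge1$. Lemmas 1 and 2 turn Construction 1 into $6qD+4\le n$ points in $\mathbb R^d$. The states at times $1,\dots,t_D$ are distinct, since a repetition would prevent $c_D$ from first reaching $L$ at time $t_D$. This proves the lower bound.

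For the upper bound, every visited partition is strictly separated by a hyperplane. Any $n$ points in $\mathbb R^d$ admit at most $2\sum_{i=0}^d\binom{n-1}{i}$ such labeled partitions [15], and this is at most $2(en/d)^d$. ∎

## V. Results and Discussions

### A. Comparison with earlier bounds

Table I compares our results with the best earlier ones known to us. Our instances use exponentially different scales, so they do not conflict with the smoothed bound of [8].

**Table I. Worst-case behavior of Lloyd's algorithm.**

| Setting | Earlier result | This paper | Upper bound |
|---|---|---|---|
| $k=2$, unrestricted $d$ | $\Omega(n)$ [4] | $2^{\Omega(n)}$ | $2^n$ |
| $k=2$, fixed $d\ge2$ | $\Omega(n)$ [4] | $\Omega(n^{d-1})$ | $O(n^d)$ |
| Fixed $d\ge4$, $k\le n^{1-\epsilon}$ | $2^{\Omega(k)}$ [6] | $n^{\Omega(k)}$ | $n^{O(k)}$ |
| Computing the output | PSPACE-hard, unbounded $k$ [7] | PSPACE-hard, $k=2$ | PSPACE |

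### B. Computing a fixed point

One may ask whether it is PLS-hard to find *any* fixed point of Lloyd's algorithm. As far as we know, this question goes back to [7]. The answer is negative unless all PLS problems can be solved in polynomial time.

Call a partition *stable* if its $k$ clusters are nonempty and every point is strictly closer to its own mean than to any other mean. We assume that there are more than $k$ distinct points, so that the optimal cost $\Phi^\star$ is positive.

> **Algorithm 1: Finding a stable partition**
>
> **Input:** a partition into $k$ nonempty clusters.
>
> While there are $p\in C_a$ and $b\ne a$ with $\|p-\mu_b\|\le\|p-\mu_a\|$:
>
> 1. If $\|p-\mu_a\|^2\ge\Phi/(2n^2)$, move $p$ to $C_b$.
> 2. Otherwise, merge $C_a$ and $C_b$. Among all points, take one farthest from the mean of its current cluster and make it a new cluster.
> 3. Recompute the means and $\Phi$.

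Single-point moves were analyzed in [4] in terms of the spread of the data, and merging and splitting go back to ISODATA [16]. Choosing between them as above removes the dependence on the spread.

**Theorem 4.** *From a partition of cost $\Phi_0$, Algorithm 1 reaches a stable partition of cost at most $\Phi_0$ within $2n^3\ln(\Phi_0/\Phi^\star)$ steps. From farthest-first initialization [17], it takes at most $2n^3\ln(2n)$ steps, for all $k$ and $d$.*

## VI. Conclusion

With complementary centers, Lloyd's algorithm is binary-constrained alternating minimization of a rank-one loss. We used this form to show that two clusters suffice for exponential running time and for PSPACE-completeness. The exponent in the counting bound is correct up to a constant factor for $k=2$, and also for fixed $d\ge4$ with $k\le n^{1-\epsilon}$. We have not closed the factor-$n$ gap for two clusters in fixed dimension. We also have not determined whether the exponent must grow as the product $kd$ when both parameters grow.

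## Appendix: Proofs of Lemmas and Theorems

### A. Embedding proofs

*Proof of Lemma 1.* Define
$$x_{m+1}=-\sum_{i\le m}x_i,\qquad \theta_{m+1}=1+\Big(\sum_{i\le m}\|x_i\|_1\Big)^2 .$$
Then $\langle x_{m+1},s(z)\rangle<\theta_{m+1}$ for every $z$. Let $H=\sum_{i=1}^{m+1}|\theta_i|$, take any integer $A\ge2H$, and set
$$p_0=(A,0),\qquad p_i=(-2\theta_i/A,\;x_i)\quad(i\in[m+1]).$$

Let $v$ encode a state $z$ as in the statement. The vectors $x_1,\dots,x_{m+1}$ sum to zero, so
$$u=Rv=(A+\xi/A,\;2s(z)),\qquad \xi=-2\sum_{i=1}^{m+1}v_i\theta_i,\qquad|\xi|\le2H .$$
Hence $\langle p_0,u\rangle=A^2+\xi>0$. For $i\in[m+1]$,
$$\langle p_i,u\rangle=2\big(\langle x_i,s(z)\rangle-\theta_i\big)-2\theta_i\xi/A^2 .$$
The first term has absolute value at least 2, and the second has absolute value at most $4H^2/A^2\le1$. Thus there is no tie, and the next labels encode the successor of $z$.

The initial vector $u=p_0$ has the same form, with $z=0$ and $\xi=0$. The lemma follows from (1) by induction. ∎

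*Proof of Lemma 2.* Let $W$ be the maximum of $\sum_i\|g_i\|_1$ and all the $|\tau_i'|$. Then $\|y\|_1\le W$ in every state. Put $B=2W$ and $x_i=\sum_\ell B^\ell g_{i\ell}e_\ell$, so that
$$\langle x_i,s(z)\rangle=B^{2h}y_h+\sum_{\ell<h}B^{2\ell}g_{i\ell}y_\ell,\qquad h=h(i).$$

For a plain unit, take $\theta_i=B^{2h}(\tau_i-\frac12)$. The sum over $\ell<h$ has absolute value at most $B^{2h-2}W^2=B^{2h}/4$. Therefore $\langle x_i,s(z)\rangle-\theta_i$ is nonzero and has the sign of $y_h-\tau_i+\frac12$.

For a sensing unit, take $\theta_i=B^{2h}\tau_i+B^{2b}(\tau_i'-\frac12)$. Then
$$\langle x_i,s(z)\rangle-\theta_i=B^{2h}(y_h-\tau_i)+B^{2b}\big(y_b-\tau_i'+\tfrac12\big).$$
The second term is nonzero, and its absolute value is at most $B^{2h-2}(2W+\frac12)<B^{2h}$. The first term therefore determines the sign unless $y_h=\tau_i$, in which case the second does. This is the sensing rule.

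Since $B$ is even, all thresholds are integers. All numbers have polynomial bit length. ∎

*Proof of Lemma 3.* Take Construction 1 with $q=3$, so that $m=9D$, and apply Lemmas 2 and 1. Put $N=\lceil3(m+1)/\delta\rceil$. Replace $\pm p_0$ by $N$ copies each of $\pm a$, where $a=p_0/N$.

This does not change $Rv$. The run from $\pm a$ therefore still takes at least $3^D$ iterations, while $n=2(N+m+1)=O(D/\delta)$. We remain free to increase $A$.

For large $A$, every other point has norm at most $\|a\|$. The first $k$-means++ center is $a$ or $-a$ with probability $N/(N+m+1)$. Given this, the second is its negative with probability at least $N/(N+2m+2)$. The product is at least $1-3(m+1)/N\ge1-\delta$.

For spectral initialization, the data are already centered. Let $A\to\infty$ with everything else fixed, and write
$$RR^T=\begin{pmatrix}\alpha&\beta^T\\ \beta&\Gamma\end{pmatrix}.$$
Here $\alpha\ge A^2/N$, $\|\beta\|=O(1/A)$, and $\Gamma$ does not depend on $A$. The top eigenvalue $\lambda$ is at least $\alpha$, so its eigenvector is proportional to $(1,\zeta)$ with
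$$\zeta=(\lambda I-\Gamma)^{-1}\beta=O(A^{-3}).$$
The inner product of $p_i$ with $(1,\zeta)$ is $-2\theta_i/A+O(A^{-3})$. Each $\theta_i$ is nonzero, by Definition 2 at $z=0$ and the choice of $\theta_{m+1}$. For large $A$, the first partition is therefore the one produced by $\pm a$. ∎

### B. Induction proof

*Proof of Lemma 4.* Call level $\ell$ *enabled* if $\ell=D$ or $c_{\ell+1}\not\equiv0$. By (2), a regular state evolves according to three rules.

1. If level $\ell$ is not enabled, then $y_\ell\le L<M$, so all its units turn off.
2. If it is enabled and $c_\ell=L$, then $y_\ell$ exceeds all its thresholds, so $c_\ell$ stays at $L$.
3. If it is enabled and $c_\ell<L$, regularity gives $y_\ell-\tau_{\ell,j}=c_\ell+1-j$. Only unit $c_\ell+1$ can change. If that unit is plain, it turns on. If it is sensing, then $c_\ell\equiv1$ and $y_{\ell-1}=M+c_{\ell-1}$, so it turns on exactly when $c_{\ell-1}=L$.

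These rules preserve the first condition of regularity. A value $c_{\ell+1}\equiv2$ lasts for one step, and can only be entered from $c_{\ell+1}\equiv1$ with $c_\ell=L$. Rule 2 then keeps $c_\ell=L$, so the second condition is preserved as well.

We prove the following claim by induction on $\ell$.

*Claim.* Suppose that $c_1=\dots=c_\ell=0$ at time $t$, and that level $\ell$ is enabled from then until $c_\ell$ reaches $L$. Then it first reaches $L$ at time $t+t_\ell$, after $q^{\ell-1}$ sweeps, and all lower levels are zero one step later.

For $\ell=1$, this is rule 3. For $\ell\ge2$, suppose that $c_\ell=3a+1$ and all lower levels are zero at a time $t'$. This holds with $a=0$ at $t'=t+1$.

Level $\ell$ now waits, which keeps level $\ell-1$ enabled. By induction, $c_{\ell-1}$ reaches $L$ at time $t'+t_{\ell-1}$. In the next two steps, $c_\ell$ becomes $3a+2$ and then $3a+3$. At both of these times, $c_{\ell-1}=L$ and the levels below $\ell-1$ are zero. In the third step, rule 1 resets $c_{\ell-1}$, and $c_\ell$ becomes $3(a+1)+1$ if $a+1<q$.

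There are $q$ such rounds, so $c_\ell$ reaches $L$ at time $t+q(t_{\ell-1}+3)$. This proves the claim. It also shows that level 1 completes every sweep that it starts.

Level $D$ is always enabled, so the claim applies at time zero. The final state has $c_D=L$ and all other counts zero, and it is fixed by rules 1 and 2. ∎

### C. Distributing the counter over clusters

*Proof of Theorem 2.* Let $q\ge1$ and $D=k-1$. We simulate Construction 1 with $k$ clusters of size $N=Cq^6$, which suffices by Lemma 4. Level $\ell$ will lie on the boundary between clusters $\ell-1$ and $\ell$.

*Vectors and thresholds.* Let $f_1,f_2,\dots$ cycle through an orthonormal basis of $\mathbb R^3$. Put $B=4(L+2)$ and $\rho_\ell=B^{2\ell-2}$, and define
$$x_{\ell,j}=B^\ell f_\ell+2\gamma_jB^{\ell-1}f_{\ell-1}.$$
The second term is omitted for $\ell=1$. In a regular state, let $s_\ell=\sum_{j\le c_\ell}x_{\ell,j}$, with $s_0=s_{D+1}=0$. Put $\hat s_\ell=s_{\ell-1}+2s_\ell+s_{\ell+1}$. By (2),
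$$\langle x_{\ell,j},\hat s_\ell\rangle=2\rho_\ell\Big(B^2y_\ell+\gamma_j\big(c_{\ell-1}+4G(c_\ell)\big)\Big),$$
again without the term in $\gamma_j$ when $\ell=1$. Choose
$$\theta_{\ell,j}=\begin{cases}\rho_\ell B^2(2\tau_{\ell,j}-1)&\text{for a plain unit},\\ \rho_\ell\big(2B^2\tau_{\ell,j}+2(L+4M)-1\big)&\text{for a sensing unit}.\end{cases}$$

We have $2|\gamma_j|(c_{\ell-1}+4G(c_\ell))\le10(L+2)^2\le B^2-1$. Also, a sensing unit with $y_\ell=\tau_{\ell,j}$ has $c_\ell=j-1$, and hence $G(c_\ell)=M$. It follows that, for each unit $i$ at level $\ell$,
$$\Delta_i:=\langle x_i,\hat s_\ell\rangle-\theta_i\quad\text{satisfies}\quad|\Delta_i|\ge\rho_\ell, \tag{3}$$
and $\Delta_i>0$ exactly when $i$ is on at the next step.

Add to each level one extra unit with vector $-LB^\ell f_\ell$ and threshold $\rho_\ell$. Since $y_\ell\ge0$, it has $\Delta_i\le-\rho_\ell$ and stays off. The vectors at each level now sum to zero.

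*Points.* We work in $\mathbb R\times\mathbb R^3$ with a large parameter $A$. Let $b_\ell=((2\ell-1)A,0)$. For each unit $i$ at level $\ell$, create the two points $b_\ell\pm p_i$, where
$$p_i=\big(-\theta_i/(NA),\;(-1)^\ell x_i\big).$$
With $v_i=2z_i-1$, a state $z$ is encoded by placing $b_\ell+v_ip_i$ in cluster $\ell$ and $b_\ell-v_ip_i$ in cluster $\ell-1$.

Give cluster 0 a further $L+1$ copies of $b_0$, and cluster $D$ a further $L+1$ copies of $b_{D+1}$. Give each cluster $a\in\{0,\dots,D\}$ also $N-2(L+1)$ copies of $(2aA,0)$. Every cluster then has $N$ points.

Let $w_\ell$ be the sum of $v_ip_i$ over level $\ell$, with $w_0=w_{D+1}=0$. The means are
$$\mu_a=(2aA,0)+\eta_a,\qquad \eta_a=(w_a-w_{a+1})/N,$$
and the last three coordinates of $w_\ell$ equal $2(-1)^\ell s_\ell$.

*One iteration.* For large $A$, all the added copies stay in their clusters, and $b_\ell\pm p_i$ is nearest to $\mu_{\ell-1}$ or $\mu_\ell$. Denote first coordinates by a superscript $0$. As $A\to\infty$,
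$$\tfrac12\big(\|b_\ell\pm p_i-\mu_{\ell-1}\|^2-\|b_\ell\pm p_i-\mu_\ell\|^2\big)=\pm\big(2Ap_i^0+\langle p_i,\eta_\ell-\eta_{\ell-1}\rangle\big)-E_\ell=\pm\frac{2\Delta_i}{N}-E_\ell+o(1),$$
where
$$E_\ell=A(\eta^0_\ell+\eta^0_{\ell-1})+\tfrac12\big(\|\eta_\ell\|^2-\|\eta_{\ell-1}\|^2\big).$$

Only the levels $\ell'\in\{\ell-1,\ell,\ell+1\}$ enter $E_\ell$. Each has $O(q)$ thresholds of size $O(qB^4\rho_\ell)$, and each satisfies $\|s_{\ell'}\|^2=O(q^2B^4\rho_\ell)$. Since $B=O(q)$, there is an absolute constant $C'$ with
$$|E_\ell|\le C'q^6\rho_\ell/N^2+o(1).$$

Take an integer $C\ge\max\{C',9\}$, and then take $A$ large enough for all of the finitely many regular states. By (3), the term $\pm2\Delta_i/N$ determines every sign. The next partition therefore encodes the next state.

Finally, start from the centers $(2aA,0)$. They have $\eta_a=0$, so the same formula shows that they produce the successor of the all-off state. ∎

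### D. Complexity proofs

*Proof of Theorem 3.* Every center is an initial center or a mean of input points, so the run can be simulated in polynomial space.

For hardness, consider a polynomial-space Turing machine that always halts. Its step function on a given input is computed by a polynomial-size NAND circuit $F:\{0,1\}^w\to\{0,1\}^w$. Encode the configurations so that the initial one is $0$, the halting ones are fixed by $F$, and the first bit indicates acceptance. It suffices to compute the first bit of $F^r(0)$ for some $r\ge2^w$.

Let $\kappa$ be the depth of $F$. Take Construction 1 with $D=w+1$, $q\ge2$ and $L\ge\kappa+7$. Below its registers, add the following in descending order:

- home registers for $2w$ memory cells;
- one register for each gate, in topological order;
- source registers for the cells.

The units of level 1 are plain, so they may write to these registers without changing the behavior of the counter. In particular, for $1\le j<L$, we can add to any new register an integer multiple of $z_{1,j}-z_{1,j+1}$, which is the indicator of $c_1=j$.

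*Gates.* A gate is a plain unit with threshold $-2$. Each of its two inputs adds $-2$ to its register when on. The register is at most $-3$ if both inputs are on, and at least $-2$ otherwise. The unit thus computes NAND with a delay of one step.

*Cells.* A cell has two units with a common home. One is a sensing unit $\alpha$ with $(\tau,\tau')=(0,2)$, and the other is a plain output unit $\beta$ with threshold 1. Its registers hold
$$y_{\rm home}=z_\alpha+z_\beta-3\cdot\mathrm{clear},\qquad y_{\rm source}=z_\alpha+\mathrm{data}+\mathrm{write}.$$
Here clear and write are indicators of values of $c_1$, and data is the state of a plain unit. The cell behaves as follows.

- If clear is 1, both units turn off.
- If clear is 0 and $\alpha$ is on, both units are on at the next step.
- If clear is 0 and both units are off, then $\beta$ stays off, and $\alpha$ turns on exactly when data and write are both 1.

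A cleared cell therefore shows the written bit two steps after a write, and keeps it until the next clear or write.

*Schedule.* Divide the cells into two banks of size $w$. The outputs of the first bank feed $F$. The outputs of $F$ are the data of the second bank, and the outputs of the second bank are the data of the first. All these connections write to lower registers, as Definition 3 requires. Use the following signals.

| $c_1$ | $1$ | $L-5$ | $L-4$ | $L-3$ |
|---|---|---|---|---|
| Signal | clear bank 2 | write bank 2 | clear bank 1 | write bank 1 |

Suppose that the first bank holds $\omega$ when a sweep begins. Since $L-6\ge\kappa$, the circuit outputs $F(\omega)$ when $c_1=L-5$. The second bank shows this value at $c_1=L-3$, when the first bank has just been cleared. The first bank shows it at $c_1=L-1$.

By Lemma 4, no signal occurs outside a sweep, and there are $q^w\ge2^w$ sweeps. After the last one, the gates settle and the register machine stops with $F^{q^w}(0)$ in the first bank. Apply Lemmas 2 and 1, and designate the point $p_i$ of the first output unit of that bank. ∎

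*Proof of Theorem 4.* Consider one step, and put $r=\|p-\mu_a\|$.

In case 1, we have $r>0$, so $|C_a|\ge2$. Moving $p$ while keeping the old centers does not increase the cost. Recentering $C_a\setminus\{p\}$ then saves
$$\frac{r^2}{|C_a|-1}\ge\frac{\Phi}{2n^3}.$$

In case 2, we have $\|\mu_a-\mu_b\|\le2r$. The merge increases the cost by
$$\frac{|C_a||C_b|}{|C_a|+|C_b|}\|\mu_a-\mu_b\|^2\le nr^2<\frac{\Phi}{2n}.$$
Afterward, the farthest point has squared distance at least $\Phi/n>0$ from its mean. It is therefore not alone in its cluster, and separating it saves at least $\Phi/n$.

In both cases, $k$ nonempty clusters remain, and the cost is multiplied by at most $1-1/(2n^3)$. This gives the first bound. The stopping condition is exactly stability.

Farthest-first initialization repeatedly chooses a point farthest from the seeds already chosen, until there are $k$ seeds. It then assigns each point to a nearest seed. Let $\varrho$ be the largest distance from a point to its seed, so that $\Phi_0\le n\varrho^2$.

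The seeds and a farthest point are $k+1$ points at mutual distance at least $\varrho$. Two of them share an optimal cluster, so $\Phi^\star\ge\varrho^2/2$. Hence $\Phi_0/\Phi^\star\le2n$. All centers are means of input points, so each step takes polynomial time. ∎
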